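# A spectral threshold for the shooting algorithm with logarithmic penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the iterations of the shooting algorithm for a linear quadratic control problem with constant data, in which the control bounds are replaced by a fixed logarithmic penalty. We assume that the system is stabilizable and that the optimality system has a steady state, approached by an extremal starting from the initial state. Let λ and Λ be the smallest and largest growth rates at this steady state. Computations are exact, and the starting residual is bounded independently of the horizon T. If Λ < 2λ, the number of Newton iterations with line search is bounded in T. For almost all data with Λ > 2λ, its worst case is of exact order exp((Λ − 2λ)T). For every nonresonant spectrum, a search along a polynomial curve of degree ⌊Λ/λ⌋ restores a bound independent of T. The proofs rest on a normal form of the shooting function.

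**Key-words:** Optimal control, logarithmic penalty, shooting algorithms, Newton's method, iteration complexity, turnpike, normal forms

## 1 Introduction

Consider a linear quadratic problem in which the bounds $a_i\le u_i\le b_i$ have been replaced by a logarithmic penalty:

$$
\left\{\begin{array}{l}
\displaystyle \operatorname*{Min}_u\ \int_0^T\Big(\tfrac12|y(t)-\tau|^2+L(u(t))\Big)dt,\\[2mm]
\dot y=Ay+Bu,\qquad y(0)=y_0,
\end{array}\right. \tag{$P_\varepsilon$}
$$

where $L(u)=\sum_{i=1}^m L_i(u_i)$ and

$$L_i(s)=\tfrac N2(s-\hat u_i)^2-\varepsilon\log(s-a_i)-\varepsilon\log(b_i-s).$$

Here $y(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $N>0$, $\varepsilon>0$, the bounds $a_i<b_i$ are finite, and the data do not depend on time. The Hamiltonian is minimized by $u=g(-B^\top p)$, where $g=(\nabla L)^{-1}$ is analytic, bounded and Lipschitz. The optimal state and costate therefore satisfy

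$$\dot y=Ay+Bg(-B^\top p),\qquad \dot p=-A^\top p-(y-\tau), \tag{1}$$

with $y(0)=y_0$ and $p(T)=0$. The *shooting function* $\Theta_T$ maps an initial costate $p(0)$ to the *residual* $p(T)$. Bonnans and Guilbaud [2] introduced the penalty in order to make this function smooth, and computed its zero by Newton's method with line search.

We ask how the number of iterations depends on the horizon. The Jacobian of $\Theta_T$ grows exponentially with $T$, but this does not settle the question, since Newton's method is invariant under linear changes of the unknown.

Later work on logarithmic penalties, such as Alvarez et al. [1] and Malisani [7], concerns the limit $\varepsilon\downarrow0$ for a given horizon. The classical analyses of shooting (Stoer and Bulirsch [11], Weiss [14]) give sufficient conditions for local convergence, with constants that deteriorate exponentially with $T$. Estimates uniform in $T$ are available when the whole trajectory is the unknown, see Huang and Song [5]. Trélat and Zuazua [13] prove the exponential turnpike property and propose to shoot from the middle of the interval. Sakamoto and Zuazua [9] describe the turnpike by invariant manifolds, as we do below. We know of no earlier result giving the order in $T$ of the iteration count for shooting on the initial costate.

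The answer depends on the smallest and largest growth rates $\lambda\le\Lambda$ of (1) at its steady state. Under assumptions (A1) and (A2) below, which always hold when $A$ is stable, and for starting points with bounded residual, we prove the following.

- If $\Lambda<2\lambda$, the number of Newton iterations is bounded in $T$.
- For almost all data with $\Lambda>2\lambda$, its worst case is of exact order $e^{(\Lambda-2\lambda)T}$. No choice of step lengths in $[0,1]$ that decreases the residual does better.
- For every nonresonant spectrum, an explicit curved search has an iteration count bounded in $T$. It uses only derivatives of $\Theta_T$ of order at most $\lfloor\Lambda/\lambda\rfloor$.

We borrow several ideas. The normal form adapts the proof of Poincaré's linearization theorem by renormalized limits, where the role of the ratio 2 is classical (Sternberg [10], Rosay and Rudin [8]). The passage from a residual estimate to an iteration count follows Deuflhard [4]. Slow descent along a curved valley is a known phenomenon, see Jarre [6]. Damped corrections of higher order were proposed against it by Transtrum and Sethna [12] and Brooks [3]. The iteration counts reported in [3] still grow as the valley narrows. Our uniform bound comes from giving each order its own damping parameter.

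Section 2 establishes the normal form. Section 3 deduces the upper and lower bounds. In section 4 we remove the need for a starting point and discuss two examples. Throughout, $\varepsilon$ is fixed and constants may depend on it. Arithmetic and integration are exact, so that rounding errors, a separate difficulty of long horizons, are not addressed.

## 2 The shooting function on long horizons

### 2.1 Assumptions and notations

Write (1) as $\dot z=X(z)$ with $z=(y,p)$, and let $\varphi_t$ be its flow. We call a matrix stable if its eigenvalues have negative real parts. The letters $c,C$ denote positive constants independent of $T$.

**(A1)** There exists $K$ such that $A+BK$ is stable, and $Ay+Bu=0$ for some $y$ and some $u$ with $a<u<b$.

The minimum of $\frac12|y-\tau|^2+L(u)$ subject to $Ay+Bu=0$ is then attained at some $(\bar y,\bar u)$, with a multiplier $\bar p$. The point $\bar z=(\bar y,\bar p)$ is an equilibrium of (1). Set

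$$G=L''(\bar u)^{-1},\qquad \mathcal H=X'(\bar z)=\begin{pmatrix}A&-BGB^\top\\-I&-A^\top\end{pmatrix}.$$

By classical Riccati theory, the equation $A^\top S+SA-SBGB^\top S+I=0$ has a positive definite solution such that $A_c=A-BGB^\top S$ is stable. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $-A_c$, ordered by increasing real part, and set

$$\lambda=\operatorname{Re}\mu_1>0,\qquad \Lambda=\operatorname{Re}\mu_n,\qquad k=\lfloor\Lambda/\lambda\rfloor .$$

The eigenvalues of $\mathcal H$ are the $\pm\mu_i$, and its stable subspace is the graph of $S$. We denote by $E$ its unstable subspace and by $D_t$ the restriction of $e^{t\mathcal H}$ to $E$.

A *variation* $(\eta,\pi)$ is either the difference of two solutions of (1), or a solution of the equation linearized along one of them. The corresponding variation of the control is $-G(t)B^\top\pi$, with $G(t)$ diagonal and positive definite. Hence

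$$-\frac{d}{dt}(\eta^\top\pi)=|\eta|^2+\pi^\top BG(t)B^\top\pi, \tag{2}$$

$$-\dot\pi=(A+BK)^\top\pi+\eta-K^\top B^\top\pi. \tag{3}$$

Applied to constant variations, these relations show that $\bar z$ is the only equilibrium.

**Lemma 1** *Assume (A1), and let $-\infty\le t_0<t_1\le+\infty$. A variation such that $\eta(t_0)=0$ and $\pi(t_1)=0$ vanishes identically. At an infinite end point, the condition means that $(\eta,\pi)\to0$.*

**Proof.** Integrating (2) gives $\eta=0$ and $B^\top\pi=0$. Then (3) is a homogeneous equation, exponentially stable in backward time, and the condition at $t_1$ gives $\pi=0$. ■

**Proposition 1** *Assume (A1).*

(i) *For every $T\ge0$, $\Theta_T$ is an analytic diffeomorphism of $\mathbb R^n$.*

(ii) *The projection $z\mapsto y$ is a diffeomorphism from the stable manifold of $\bar z$ onto an open connected set $\mathcal Y\ni\bar y$. If $A$ is stable, then $\mathcal Y=\mathbb R^n$.*

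(iii) *The projection $z\mapsto p$ is a diffeomorphism from the unstable manifold of $\bar z$ onto $\mathbb R^n$.*

**Proof.** By lemma 1, the three maps are injective and have injective differentials. It remains to find their ranges.

(i) Fix $r\in\mathbb R^n$. For a continuous control $u$ with values in $[a,b]$, let $p_u$ be the associated costate with $p_u(T)=r$. The map $u\mapsto g(-B^\top p_u)$ is continuous and has relatively compact range for the uniform norm. By Schauder's theorem it has a fixed point, so that $r$ is a value of $\Theta_T$.

(ii) If $A$ is stable, the solutions with $y(0)=y_0$ and $p(T)=0$ are bounded on $[0,T]$ uniformly in $T$, because the control is bounded. A subsequence converges to a bounded solution on $[0,\infty)$. Let $(\eta,\pi)$ be its difference with $\bar z$. By (2), $\eta\in L^2$, and since $\dot\eta$ is bounded, $\eta\to0$. Then $\pi(t)=\int_t^\infty e^{(s-t)A^\top}\eta(s)ds\to0$.

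(iii) Fix $r$. For $T\ge1$, take the solution with $y(-T)=\bar y$ and $p(0)=r$, and let $(\eta,\pi)$ be its difference with $\bar z$. Since $|\dot\eta|\le C(1+|\eta|)$,

$$|\eta(t)|^2\le C\Big(1+\int_{t-1}^t|\eta|^2\Big). \tag{4}$$

The integral $I$ of the right side of (2) over $[-T,0]$ thus satisfies $I=-\eta(0)^\top(r-\bar p)\le C(1+I)^{1/2}$. Hence $I$ and $\eta(0)$ are bounded. A subsequence converges to a solution on $(-\infty,0]$ with $p(0)=r$, for which the integral is finite by Fatou's lemma.

For this solution, $\eta\in L^2$ and $\dot\eta$ is bounded by (4), so that $\eta\to0$ at $-\infty$. Since each $g_i$ has a positive derivative, the last term of (2) is at least $c\min(|B^\top\pi|,|B^\top\pi|^2)$. The forcing term in (3) therefore belongs to $L^1+L^2$, and $\pi\to0$ at $-\infty$. ■

We make two more assumptions.

**(A2)** The initial state $y_0$ belongs to $\mathcal Y$.

**(A3)** No $\mu_i$ is a sum of two or more of the $\mu_j$, repetitions being allowed.

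The nonresonance condition (A3) always holds when $\Lambda<2\lambda$. Let $z_\infty(t)$ be the solution of (1) with initial state $y_0$ that tends to $\bar z$. By the analytic stable manifold theorem, it extends holomorphically to complex initial states near $y_0$, with uniform exponential convergence. In particular, $\psi(t)=\partial z_\infty(t)/\partial y_0$ decays exponentially.

### 2.2 A normal form

The next result shows that, after a fixed polynomial change of the unknown and a linear rescaling, the shooting function has a limit.

**Theorem 1** *Assume (A1)–(A3). There exists a polynomial map $h:E\to\mathbb R^n$, of degree at most $k$ and with $h'(0)$ invertible, such that*

$$W_T(\xi):=\varphi_T\big(y_0,h(D_{-T}\xi)\big)$$

*converges as $T\to\infty$, with all its derivatives, uniformly on bounded sets. Its costate component*

$$U_T=\Theta_T\circ h\circ D_{-T}$$

*tends to an analytic diffeomorphism $U$ from $E$ onto $\mathbb R^n$.*

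**Proof.** *Step 1: approximate solutions.* We construct

$$w(t,\xi)=z_\infty(t)+\sum_{j=1}^k w_j(t,\xi),\qquad t\ge0,$$

with $w_j(t,\cdot):E\to\mathbb R^{2n}$ a homogeneous polynomial of degree $j$, such that

$$\partial_tw+\partial_\xi w\,\mathcal H\xi=X(w)+O(|\xi|^{k+1}) \tag{5}$$

uniformly in $t$. We also require that $w_j(t,\cdot)$ converge exponentially as $t\to\infty$, and that the state component of $w_j(0,\cdot)$ vanish.

The terms of degree $j$ in (5) give

$$\dot w_j=\mathcal L_jw_j+(X'(z_\infty)-\mathcal H)w_j+f_j,\qquad (\mathcal L_jv)(\xi):=\mathcal Hv(\xi)-v'(\xi)\mathcal H\xi. \tag{6}$$

Here $f_1=0$, and $f_j$ is a polynomial expression in $w_1,\dots,w_{j-1}$ and in derivatives of $X$ at $z_\infty(t)$. By induction, $f_j$ converges exponentially to some $\bar f_j$. The eigenvalues of $\mathcal L_j$ are $\pm\mu_i-(\mu_{i_1}+\dots+\mu_{i_j})$, and by (A3) they are nonzero when $j\ge2$. Set $\bar w_1(\xi)=\xi$, and $\bar w_j=-\mathcal L_j^{-1}\bar f_j$ for $j\geq 2$. For $v=w_j-\bar w_j$, equation (6) becomes

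$$\dot v=\mathcal L_jv+(X'(z_\infty)-\mathcal H)v+f,$$

where $f=O(e^{-\nu t})$ for some $\nu>0$.

Decreasing $\nu$, we may assume that $\mathcal L_j+\nu I$ has no eigenvalue on the imaginary axis. Then $d/dt-\mathcal L_j$ has a right inverse for the norm $\sup_{t\ge t_0}e^{\nu t}|v(t)|$, bounded independently of $t_0$. For large $t_0$, a Neumann series gives an exponentially decaying solution, which we extend to $[0,\infty)$.

Let $P(\xi)$ be the state component at $t=0$ of the resulting $w_j$. The function $\psi(t)P(D_{-t}\xi)$ solves (6) without the term $f_j$, decays exponentially, and has the same state component at $t=0$. Subtracting it completes the construction.

Define $h$ by $w(0,\xi)=(y_0,h(\xi))$. If $h'(0)\xi=0$, then $w_1(t,D_t\xi)$ is a solution of the linearized equation that vanishes at $t=0$, and hence for all $t$. Since $w_1(t,\cdot)\to\bar w_1$, this implies $\xi=0$. Thus $h'(0)$ is invertible.

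*Step 2: convergence near the origin.* Choose $\lambda'<\lambda$ and $\Lambda'>\Lambda$ such that $\kappa:=(k+1)\lambda'>\Lambda'$. For a suitable Hermitian norm and a small $\delta_0>0$, the field $X$ is holomorphic on the complex balls of radius $\delta_0$ centred at $z_\infty(t)$, $0\le t\le\infty$, and satisfies there

$$\operatorname{Re}\langle X'(z)v,v\rangle\le\big(\Lambda'+C|z_\infty(t)-\bar z|\big)|v|^2.$$

The term $|z_\infty(t)-\bar z|$ is integrable over $[0,\infty)$.

For complex $\xi$ with $|\xi|\le\delta$, let $z_T(t)$ be the solution starting from $w(0,D_{-T}\xi)$. By (5), the curve $w(t,D_{t-T}\xi)$ satisfies (1) up to an error $C|\xi|^{k+1}e^{-\kappa(T-t)}$. As long as both curves stay in the above balls, Gronwall's lemma gives

$$
\begin{aligned}
|z_T(t)-w(t,D_{t-T}\xi)|&\le C|\xi|^{k+1}\int_0^te^{\Lambda'(t-s)-\kappa(T-s)}ds\\
&\le C|\xi|^{k+1}e^{-\kappa(T-t)}.
\end{aligned} \tag{7}
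$$

For small $\delta$, it follows that both stay within $\delta_0/2$ of $z_\infty(t)$ on $[0,T]$.

Fix $s>0$. By (7) and the convergence of $w(t,\cdot)$, we have $|z_T(T-s)-z_{T'}(T'-s)|\le Ce^{-\kappa s}+o(1)$ as $T,T'\to\infty$. Gronwall's lemma over the last $s$ units of time yields

$$\limsup_{T,T'\to\infty}\ \sup_{|\xi|\le\delta}|W_T(\xi)-W_{T'}(\xi)|\le Ce^{(\Lambda'-\kappa)s}.$$

Since $s$ is arbitrary, $W_T$ converges uniformly on the complex ball to a holomorphic map $W$. Its derivatives converge on smaller balls. By (7), $W(\xi)=\bar z+\xi+O(|\xi|^2)$.

*Step 3: extension.* The identity $W_{T+s}(D_s\xi)=\varphi_s(W_T(\xi))$ extends the convergence to all bounded subsets of $E$, and gives $W\circ D_s=\varphi_s\circ W$. Hence $W$ takes its values in the unstable manifold. It is a diffeomorphism from a neighbourhood of $0$ onto a neighbourhood of $\bar z$ in this manifold and so, by the same identity, from $E$ onto the whole manifold. We conclude with proposition 1(iii). ■

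**Remark 1** *In step 1, the same $\nu$, $t_0$ and right inverses can be used for all complex initial states near $y_0$. Thus $h$ may be chosen, locally, to depend analytically on $y_0$.*

Let $\chi$ be the local inverse of $h$ near $h(0)$, and fix $R>0$. For large $T$, the map $U_T$ has on the ball $|r|\le R$ an inverse branch $U_T^{-1}$, which converges to $U^{-1}$ with all its derivatives. Since $\Theta_T$ is injective, *every* $p$ whose residual $r=\Theta_T(p)$ lies in this ball satisfies

$$p=h(D_{-T}\xi),\qquad \xi=U_T^{-1}(r)=D_T\chi(p). \tag{8}$$

Moreover, $\Theta_T=U_T\circ D_T\circ\chi$ on a fixed neighbourhood of $h(0)$.

## 3 Number of iterations

### 3.1 The algorithms and their upper bound

Fix an integer $q\ge1$. At the current point $p$, set $r=\Theta_T(p)$ and $J=\Theta_T'(p)$, and let $\sigma$ be the smallest singular value of $J$. Let $d_1=-J^{-1}r$ be the Newton direction. For $j=2,\dots,q$, let $\Gamma_j$ be the coefficient of $\alpha^j$ in the Taylor series of $\Theta_T(p+\sum_{i<j}\alpha^id_i)$, and set

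$$d_j=\operatorname*{Argmin}_d\ \big(|Jd+\Gamma_j|^2+\sigma^{2j}|d|^2\big)=-(J^\top J+\sigma^{2j}I)^{-1}J^\top\Gamma_j. \tag{9}$$

The *algorithm of degree $q$* moves to $p(\alpha)=p+\sum_{j\le q}\alpha^jd_j$, where $\alpha$ is the first of the numbers $1,\frac12,\frac14,\dots$ such that

$$|\Theta_T(p(\alpha))|\le(1-\alpha/2)|r|. \tag{10}$$

The algorithm of degree 1 is Newton's method with line search.

**Theorem 2** *Assume (A1)–(A3), and fix $q\geq 1$ and $R>0$. There exists $C\ge1$ such that, with*

$$\omega_T=C\big(1+|D_T|\,|D_{-T}|^{q+1}\big),$$

*the following holds for all $T\ge0$. From any point whose residual has norm $\rho\le R$, the algorithm of degree $q$ reaches a residual of norm at most $\mathrm{tol}\in(0,\frac12]$ within*

$$8\,\omega_T\,\rho+\big\lceil\log_2\log_2(1/\mathrm{tol})\big\rceil$$

*iterations. All step lengths are at least $\min(1,1/(4\omega_T\rho))$.*

*If $q\ge k$, then $\omega_T$ is bounded. This is the case for Newton's method when $\Lambda<2\lambda$.*

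**Proof.** We first show that, whenever $|r|=\rho\le R$, $\alpha\in[0,1]$ and $\omega_T\alpha\rho\le1$,

$$|\Theta_T(p(\alpha))-(1-\alpha)r|\le\omega_T\alpha^2\rho^2. \tag{11}$$

For $T$ in a bounded interval, the pairs $(T,p)$ concerned lie in a compact set by proposition 1(i). Then $d_j=O(\rho^j)$, and (11) follows from Taylor's formula.

Now let $T$ be large, and set $\theta=|D_{-T}|$. By (8),

$$J^{-1}=\chi'(p)^{-1}D_{-T}U_T'(\xi)^{-1},$$

so that $c\le\sigma\theta\le C$. Let $\xi_j$ be the Taylor coefficients of $\xi(\alpha)=D_T\chi(p(\alpha))$. We claim that

$$|d_j|\le C(\theta\rho)^j,\qquad|\xi_j|\le C\rho^j,\qquad 1\le j\le q. \tag{12}$$

This holds for $j=1$, with $\xi_1=-U_T'(\xi)^{-1}r$. Assume it holds for indices less than $j$, and treat $d_j=d$ as a variable. The chain rule gives

$$\xi_j=D_T\big(\chi'(p)d+x_j\big),\qquad Jd+\Gamma_j=U_T'(\xi)\xi_j+x_j',$$

where $x_j$ and $x_j'$ do not depend on $d$, $|x_j|\le C(\theta\rho)^j$ and $|x_j'|\le C\rho^j$. The choice $d=-\chi'(p)^{-1}x_j$ makes $\xi_j=0$ and gives the cost in (9) a value at most $C\rho^{2j}$. The minimizer therefore satisfies $\sigma^j|d_j|\le C\rho^j$ and $|Jd_j+\Gamma_j|\le C\rho^j$. These two inequalities imply (12).

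By (12), $p(\alpha)$ is a polynomial in $\theta\rho\alpha$ with bounded coefficients. Since $\theta\to0$, it stays in the domain of $\chi$, and the derivative of order $q+1$ of $\chi(p(\alpha))$ is $O((\theta\rho)^{q+1})$ on $[0,1]$. Consequently

$$|\xi(\alpha)-\xi-\alpha\xi_1|\le C\big(1+|D_T|\theta^{q+1}\big)\alpha^2\rho^2.$$

If $(1+|D_T|\theta^{q+1})\alpha\rho\le1$, then $|\xi(\alpha)-\xi|\le C\alpha\rho$. Expanding $U_T$ at $\xi$ gives (11).

By (11), the test (10) succeeds as soon as $\omega_T\alpha|r|\le\frac12$, which gives the bound on the step lengths. While $|r|>1/(2\omega_T)$, each iteration decreases $|r|$ by at least $1/(8\omega_T)$. Afterwards the steps are full, and the new value of $\omega_T|r|$ is at most the square of the old one. The count follows. Finally, $q\ge k$ means $(q+1)\lambda>\Lambda$, so that $|D_T||D_{-T}|^{q+1}\to0$. ■

### 3.2 A lower bound for Newton's method

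In this subsection we assume (A1)–(A3), and also:

**(A4)** The $\mu_i$ are distinct, and $\gamma:=\Lambda-2\lambda>0$.

Theorem 2 then bounds the number of Newton iterations by $C\rho e^{\gamma T}$, apart from the final quadratic phase. We show that this order is attained.

Let $\Pi$ and $\Pi'$ be the spectral projections of $\mathcal H|_E$ for the eigenvalues with real part $\lambda$ and $\Lambda$, respectively. We give $E$ a Euclidean norm for which $e^{-\lambda t}D_t$ and $e^{-\Lambda t}D_t$ are isometries of their respective ranges. Define the quadratic maps

$$\mathcal C(v)=-\tfrac12h'(0)^{-1}h''(0)[v,v],\qquad Q(v)=\Pi'\mathcal C(\Pi v),\qquad Q_T(v)=e^{-\gamma T}D_TQ(D_{-T}v).$$

The map $Q$ measures how much a straight step in a slow direction excites the fast directions. Each $Q_T$ is obtained from $Q$ by composition with isometries.

A *damped Newton sequence* is a sequence $p^{i+1}=p^i-\alpha_i\Theta_T'(p^i)^{-1}r^i$, where $r^i=\Theta_T(p^i)$ and the $\alpha_i\in[0,1]$ are arbitrary.

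**Theorem 3** *Assume (A1)–(A4) and $Q\ne0$.*

(i) *For every $\kappa\in(0,1)$, there exist $c,\delta,T_0>0$ and, for each $T\ge T_0$, a cone $\Sigma_T\subset\mathbb R^n$ covering a fraction at least $1-\kappa$ of the unit sphere, with the following property. If a damped Newton sequence satisfies $r^0\in\Sigma_T$, $0<\rho:=|r^0|\le\delta$ and $|r^i|\le\rho$ for all $i$, then*

$$|r^i|\ge c\rho\qquad\text{for all } i<c\,\rho\,e^{\gamma T}.$$

(ii) *Suppose that $\Pi$ has rank one. There exist $\gamma'>0$ and an analytic hypersurface of $\mathbb R^n$ with the following property. For every $r^0$ outside it and every $R\ge|r^0|$, there is $c>0$ such that, for large $T$, any damped Newton sequence with initial residual $r^0$ and $\sup_i|r^i|\le R$ satisfies $|r^i|\ge c$ for all $i\le ce^{\gamma'T}$.*

**Proof.** Consider a sequence with residuals in a fixed ball. Let $\xi^i$ be given by (8), and set $V^i=-U_T'(\xi^i)^{-1}r^i$. Then $p^{i+1}=h(x)+h'(x)v$, with $x=D_{-T}\xi^i$ and $v=\alpha_iD_{-T}V^i$, both $O(e^{-\lambda T})$. By Taylor's formula,

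$$\chi(p^{i+1})=x+v+\mathcal C(v)+O\big((|x|+|v|)|v|^2\big).$$

Applying $D_T$, we obtain, for some $\nu\in(0,\lambda]$ depending only on the spectrum,

$$\xi^{i+1}=\xi^i+\alpha_iV^i+\alpha_i^2e^{\gamma T}\Big(Q_T(V^i)+O\big(e^{-\nu T}|V^i|^2\big)\Big), \tag{13}$$

$$\Pi\xi^{i+1}=\Pi\xi^i+\alpha_i\Pi V^i+O\big(\alpha_i^2e^{-\lambda T}|V^i|^2\big). \tag{14}$$

(i) Set $M=(U^{-1})'(0)$ and

$$\Sigma_T=\{r;\ |Q_T(Mr)|\ge3\beta|r|^2\}.$$

The $Q_T$ lie in a compact set of nonzero quadratic maps, and each map in this set vanishes only on a null subset of the sphere. Hence we may fix $\beta>0$ so that $\Sigma_T$ has the required size for all $T$.

Below, $o(1)$ is a quantity that tends to zero, uniformly in $i$, as $\delta\to0$ and $T\to\infty$. On the ball $|r|\le\delta$ we have $(U_T^{-1})'=M+o(1)$. Thus

$$V^i=-Mr^i+o(1)\rho,\qquad \xi^i-\xi^0=M(r^i-r^0)+o(1)\rho. \tag{15}$$

Let $t_i=\sum_{j<i}\alpha_j$. By (14), $|\Pi(\xi^i-\xi^0)|\le Ct_i\rho$, and then (15) gives

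$$|\Pi(V^i+Mr^0)|\le(Ct_i+o(1))\rho.$$

Since $Q_T(v)$ is even and depends only on $\Pi v$, we can fix $\bar t>0$, $\delta$ and $T_0$ so that

$$|Q_T(V^i)-Q_T(Mr^0)|\le\beta\rho^2\qquad\text{whenever } t_i\le\bar t. \tag{16}$$

For these indices $|Q_T(V^i)|\ge2\beta\rho^2$, and so $|r^i|\ge c\rho$.

It remains to bound from below the first index $I$ with $t_I>\bar t$, if there is one. Sum (13) over $i<I$, and take the scalar product with the unit vector in the direction of $Q_T(Mr^0)$. For large $T$, (15) and (16) give

$$\beta\rho^2e^{\gamma T}\sum_{i<I}\alpha_i^2\le|\xi^I-\xi^0|+\sum_{i<I}\alpha_i|V^i|\le C\rho,$$

since $t_I\le\bar t+1$. By the Cauchy–Schwarz inequality,

$$\bar t^{\,2}\le I\sum_{i<I}\alpha_i^2\le\frac{CI}{\rho\,e^{\gamma T}},$$

which proves (i).

(ii) Now $|Q_T(v)|=c_0|\Pi v|^2$ for some $c_0>0$. The $\xi^i$ and $V^i$ are bounded, so (13) gives $\alpha_i|\Pi V^i|\le Ce^{-\gamma'T}$, with $\gamma'=\frac12\min(\gamma,\nu)$. By (14), each iteration changes $\Pi\xi^i$ by at most $Ce^{-\gamma'T}$.

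Take for hypersurface $\{r;\ \Pi U^{-1}(r)=\Pi U^{-1}(0)\}$. If $r^0$ lies outside it, then $|\Pi(\xi^i-U_T^{-1}(0))|$ stays bounded away from zero for $i\le ce^{\gamma'T}$. So does $|r^i|$, because the $U_T^{-1}$ are uniformly Lipschitz on the ball of radius $R$. ■

### 3.3 The condition $Q\neq0$ is generic

**Proposition 2** (i) *Assume (A1), (A3) and (A4). Whether $Q$ vanishes does not depend on the choices made in the construction of $h$. If $Q\ne0$ for $y_0=\bar y$, then $Q\ne0$ for almost every $y_0\in\mathcal Y$.*

(ii) *Assume in addition that $m=1$, $(A,B)$ is controllable, $\mu_n$ is real, $-\mu_n$ is not an eigenvalue of $A$, and $\bar u\ne(a+b)/2$. Then $Q\ne0$ for $y_0=\bar y$.*

(iii) *Fix $n,m,N,\varepsilon$. For almost all $(A,B,\tau,\hat u,a,b)$, assumptions (A1) and (A3) hold, the $\mu_i$ are distinct and, if $\Lambda>2\lambda$, then $Q\ne0$ for $y_0=\bar y$.*

**Proof.** (i) Let $p=h(0)$, which is the costate of $z_\infty(0)$, and let $J=\Theta_T'(p)$. Differentiating $\Theta_T=U_T\circ D_T\circ\chi$ twice, we obtain, as $T\to\infty$,

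$$e^{-\gamma T}\Theta_T''(p)[J^{-1}r,J^{-1}r]=2U_T'(0)\,Q_T\big(U_T'(0)^{-1}r\big)+o(1)|r|^2.$$

Thus $Q=0$ if and only if the left side, which does not involve the choice of $h$, tends to zero for all $r$. By remark 1, the set of $y_0$ for which $Q=0$ is locally the zero set of an analytic map. Since $\mathcal Y$ is connected, this set is either $\mathcal Y$ or a null set.

(ii) We first compute $Q$ for $y_0=\bar y$, with $m$ and $\mu_n$ arbitrary. Here $z_\infty=\bar z$, and the construction gives

$$(0,h'(0)\xi)=w_1(0,\xi)=\xi-(\xi_y,S\xi_y), \tag{17}$$

where $\xi_y$ is the state component of $\xi$. Let $A_c\zeta=-\mu_n\zeta$ with $\zeta\ne0$. The linear form $\ell(\eta,\pi)=\zeta^\top(S\eta-\pi)$ satisfies $\ell\mathcal H=\mu_n\ell$ and vanishes on the graph of $S$.

Let $v$ belong to the complexified range of $\Pi$, and set $Z_j(t)=w_j(t,D_tv)$. By (6),

$$\dot Z_1=\mathcal HZ_1,\qquad\dot Z_2=\mathcal HZ_2+\tfrac12X''(\bar z)[Z_1,Z_1].$$

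We have $Z_2(0)=-(0,h'(0)\mathcal C(v))$, so that $\ell Z_2(0)=-\ell Q(v)$ by (17). Also $e^{-\mu_nt}\ell Z_2(t)=O(e^{-\gamma t})$. Integrating the derivative of this last function gives

$$2\ell Q(v)=\int_0^\infty e^{-\mu_nt}\,\ell X''(\bar z)[Z_1,Z_1]\,dt.$$

Let $\pi_v$ be the costate component of $Z_1$, and let $F_i$ be the rows of $F=G^{1/2}B^\top S$. Since $g_i''=-L_i'''/(L_i'')^3$, we get

$$2\ell Q(v)=\sum_{i=1}^m\beta_ic_i, \tag{18}$$

where

$$\beta_i=-\frac{L_i'''(\bar u_i)}{L_i''(\bar u_i)^{3/2}},\qquad c_i=(F_i\zeta)\int_0^\infty e^{-\mu_nt}\big(F_iS^{-1}\pi_v(t)\big)^2dt.$$

Under the assumptions of (ii), take $v$ real and nonzero. We have $\beta_1\ne0$, because $L_1'''$ vanishes only at the midpoint. We have $F\zeta\ne0$, since otherwise $A\zeta=-\mu_n\zeta$. If the integral were zero, then $B^\top\pi_v$ would vanish identically. So would the state component of $Z_1$, which starts from $0$. Controllability would then give $Z_1=0$, contradicting $v\ne0$. Hence $Q\ne0$.

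(iii) For almost all data, $A$ is invertible and $(A,B)$ is controllable, so that (A1) holds. Such data are smooth functions of $(A_c,F,\bar p,\bar u,a,b)$, where $A_c$ is stable. Indeed, $G$ is determined by $(\bar u,a,b)$, the relations

$$A_c^\top S+SA_c+F^\top F+I=0,\qquad A=A_c+S^{-1}F^\top F,\qquad B=S^{-1}F^\top G^{-1/2}$$

determine $S,A,B$, and the equilibrium equations determine $\tau$ and $\hat u$. The two sets of parameters have the same dimension, so it is enough to exclude a null set of the new ones.

For almost every $A_c$, the eigenvalues are distinct and nonresonant. The coefficient $\beta_i$ is a nonconstant analytic function of $(\bar u_i,a_i,b_i)$ alone, while $\mathcal H$ and the $c_i$ depend only on $(A_c,F)$. By (18) and Fubini's theorem, it suffices to prove that $c_1\ne0$ for almost all $(A_c,F)$ with $\Lambda>2\lambda$.

Write $A_c=-P\operatorname{diag}(\mu)P^{-1}$. Take for $\zeta$ the last column of $P$. Take for $v=(v_y,v_p)$ the eigenvector of $\mathcal H$ for $\mu_1$ such that $(v_p-Sv_y)^\top$ is the first row of $P^{-1}$. Integrating the exponentials, we see that $c_1$ is a rational function of the complex variables $(P,\mu,F)$.

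This function is not identically zero. Indeed, take $P=I$, distinct positive $\mu_i$ with $\mu_n>2\mu_1$, and all entries of $F$ equal to a small $s>0$. Then $F_1\zeta=s$ and $F_1S^{-1}\pi_v(0)=2\mu_1s+o(s)$, and the integrand is nonnegative, so that $c_1>0$.

Near a real matrix with distinct eigenvalues, and for each ordering of them, $A_c$, $F$ and the scalings of the columns of $P$ form holomorphic coordinates for $(P,\mu,F)$. These scalings multiply $c_1$ by a nonzero factor. Hence $c_1$ is locally a nonzero meromorphic function of $(A_c,F)$, and its real zeros form a null set. ■

Combining theorems 2 and 3(i) with proposition 2 answers the question of the introduction.

**Corollary 1** *Fix $n,m,N,\varepsilon$. For almost all $(A,B,\tau,\hat u,a,b)$ and almost all $y_0\in\mathcal Y$, the following holds. Fix $R>0$ and a small enough tolerance. Let $\mathcal N(T)$ be the largest number of iterations of Newton's method with line search, over the starting points with $|\Theta_T(p)|\le R$. Then, for large $T$,*

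$$c\,e^{\max(\Lambda-2\lambda,\,0)T}\le\mathcal N(T)\le C\,e^{\max(\Lambda-2\lambda,\,0)T}.$$

## 4 Some applications

### 4.1 Shooting without a starting point

By (8), the points with bounded residual form an exponentially small set. Continuation on the horizon finds such a point at a linear cost. Start from $p=0$, which is the zero of $\Theta_0$. For the horizons $1,2,\dots,\lfloor T\rfloor$ in turn, run the algorithm of degree $k$ until the residual has norm at most 1. Then run it for the horizon $T$ until the tolerance is met.

**Corollary 2** *Assume (A1)–(A3), and let $0<\mathrm{tol}\le\frac12$. This procedure uses*

$$O\big(1+T+\log_2\log_2(1/\mathrm{tol})\big)$$

*evaluations of shooting functions and of their derivatives of order at most $k$.*

**Proof.** The points $\varphi_t(y_0,p)$ with $t\geq 0$ and $|\Theta_t(p)|\le1$ form a bounded set. This follows from theorem 1 and (8) for large $t$, and from proposition 1(i) otherwise. Following the flow for at most one more unit of time, we see that every stage starts from a residual bounded by a fixed $R$. Theorem 2 then bounds the number of iterations of each stage and the number of trials in each search. ■

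### 4.2 An oscillator and a double integrator

Consider first the oscillator $\dot y_1=y_2$, $\dot y_2=-y_1+u$, with $N\ge1/10$, so that $G<10$. The characteristic polynomial of $\mathcal H$ is $\mu^4+(2-G)\mu^2+1+G$. If $G\le8$, then $\Lambda=\lambda$. Otherwise

$$\frac\Lambda\lambda+\frac\lambda\Lambda=\frac{G-2}{\sqrt{1+G}}<\frac52.$$

In both cases $\Lambda<2\lambda$. For any target, bounds and penalty parameter, and any $y_0\in\mathcal Y$, the number of Newton iterations from a bounded residual is therefore bounded in $T$.

Consider next the double integrator $\dot y_1=y_2$, $\dot y_2=u$, with

$$y_0=\tau=0,\qquad\hat u=0,\qquad N=\tfrac1{10},\qquad-1\le u\le2.$$

Here $\bar y=0$, $\bar u=0$ and $G=(\frac1{10}+\frac54\varepsilon)^{-1}$. The characteristic polynomial is $\mu^4-G\mu^2+G$. Thus $\Lambda=\lambda$ if $G\le4$, and $\Lambda/\lambda+\lambda/\Lambda=\sqrt G$ otherwise. The threshold $G=25/4$ corresponds to $\varepsilon=6/125$.

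- If $\varepsilon>6/125$, the Newton count is bounded in $T$.
- If $0<\varepsilon<6/125$, then $2<\Lambda/\lambda<3$, so that (A3) holds and proposition 2(ii) applies. The worst Newton count is of exact order $e^{\gamma T}$, whereas the count for the algorithm of degree 2 is bounded. As $\varepsilon\downarrow0$,

$$\gamma\to\sqrt{5+\sqrt{15}}-2\sqrt{5-\sqrt{15}}\approx0.86.$$

**Remark 2** *In the second example, the exponential cost is created by the penalty. Take $\varepsilon=0$ and first ignore the bounds. The optimality system is then linear, and its solution with $y(0)=0$ and $p(T)=r$ is $O(|r|)$ uniformly in $T$. Indeed, if $I$ is the integral of the right side of (2), the stability of $A+BK$ gives $\sup|y|\le CI^{1/2}$. Hence $I=-y(T)^\top r\le C|r|^2$, and (3) bounds $p$.*

*For small $r$, this solution stays strictly within the bounds. The unpenalized shooting function is injective by (2), which remains valid with $G(t)\ge0$. It is therefore linear near every point with small residual, and from such a point Newton's method ends in one step, whatever the horizon.*
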